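# The size of linear programs enforcing subdivided bicycle wheel inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a linear relaxation of the cut polytope must be in order to imply Cheng's generalized bicycle wheel inequalities. Auxiliary variables are allowed. On a graph with $n$ vertices and $m$ edges, $O(n^3m)$ inequalities suffice. We prove that $\Omega(n^3m)$ are necessary on almost all random graphs of expected degree at least $n^\gamma$, for any fixed $\gamma>0$. On every bounded-degree expander, $n^4/(\log n)^{O(1)}$ are necessary. The same lower bounds hold if, for wheels of one fixed order, the relaxation only improves by a fixed amount on the violation bound given by the cycle inequalities.

*Keywords:* Maximum cut; Bicycle wheel inequality; Extended formulation

## 1. Introduction

Throughout, $G=(V,E)$ denotes a connected simple graph with $n\geqslant2$ vertices and $m$ edges. A colouring $x\in\{\pm1\}^V$ determines a cut vector $z^x$, in which $z^x_e=1$ if the ends of $e$ have different colours and $z^x_e=0$ otherwise. The convex hull of these vectors is the *cut polytope* $P^C_G$. A *relaxation of size $r$* is a set $K$ with $P^C_G\subseteq K\subseteq\mathbb R^E$ that is an affine image of a polyhedron defined by $r$ inequalities and any number of equations.

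The bicycle wheel inequalities for $P_G^C$ appear in Barahona and Mahjoub [1], and Gerards [7] showed how to separate them in $O(mn^3)$ time. Cheng [3] replaced the edges of the wheel by walks and separated the resulting class in $O(n^5)$ time. He recovered the bound $O(mn^3)$ by requiring the two hub vertices to be adjacent in $G$. We write $\mathscr C_0$ for Cheng's full class, $\mathscr C_1$ for the subclass with adjacent hub vertices, and $\mathscr C_2$ for the original class.

Shortest path algorithms of this kind give rise to linear programs of polynomial size. We ask how small such a program can be. The answers are as follows.

| Class | Size sufficient on every graph | Graphs on which this order is necessary |
|---|---|---|
| $\mathscr C_0$ | $O(n^3m)$ | almost all random graphs of expected degree $\geqslant n^\gamma$, with $\gamma>0$ fixed |
| $\mathscr C_1$ | $O(nm^2)$ | the same graphs |
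| $\mathscr C_2$ | $O(m^{5/2})$ | graphs with a clique on $\Omega(\sqrt m)$ vertices |

The first two bounds are also tight, up to a power of $\log n$, on every bounded-degree expander. Thus the three classes all cost $\Theta(n^5)$ on complete graphs, but on sparse graphs each enlargement raises the worst-case exponent.

The lower bounds are unconditional, and they hold under a much weaker requirement than exact enforcement. The cycle inequalities have a formulation of size $O(nm)$, and they keep the violation of a wheel inequality with $p$ rim vertices at most $1-1/p$. We show that, for fixed $p$ and $\varepsilon>0$, lowering this to $1-1/p-\varepsilon$ already costs the full size in the table.

The closest earlier results are those of Chan et al. [2], Lee et al. [11, Section 7] and Kothari et al. [10]. They turn lower bounds for local relaxations into lower bounds for arbitrary linear programs, in a setting that corresponds here to a dense graph $G$. A graph with $m$ edges has clique minors of order only $O(\sqrt m)$, so reducing to a complete graph cannot give more than $m^{5/2}$. To get further we need wheels whose edges are subdivided many times.

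Section 2 contains the upper bounds, which use standard methods. Section 3 gives a bound on nonnegative factorizations. The main construction is in Section 4, and Section 5 applies it to the graphs named above.

## 2. Preliminaries

For odd $p\geqslant3$, the bicycle wheel $W_p$ has a rim cycle $v_1,\dots,v_p$ and two adjacent hub vertices $a,b$, each joined by spokes to the whole rim. Map the vertices of $W_p$ into $V$, not necessarily injectively. For each edge $e$ of $W_p$, choose a walk $P_e$ in $G$ between the images of its ends, and divide its steps into multisets $P_e^+$ and $P_e^-$ with $|P_e^+|$ odd. We call a walk divided in this way an *odd walk*. Its *cost* is the expression in parentheses in

$$\sum_{e\in E(W_p)}\Big(\sum_{f\in P_e^+}(1-z_f)+\sum_{f\in P_e^-}z_f\Big)\geqslant p+1. \tag{1}$$

This is a *generalized bicycle wheel inequality of order $p$*, and it is valid for $P_G^C$ [3]. These inequalities form $\mathscr C_0$. Those in which the images of $a$ and $b$ are adjacent form $\mathscr C_1$. Those in which the map is injective and every walk is a single edge form $\mathscr C_2$. The *violation* of (1) at $z$ is its right side minus its left side. Put

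$$S_0=n^3m,\qquad S_1=nm^2,\qquad S_2=m^{5/2}.$$

For $z\in[0,1]^E$, let $\alpha(u,v)$ be the least cost of an odd walk from $u$ to $v$. The cycle inequalities of [1] are equivalent to $\alpha(v,v)\geqslant1$ for all $v$. They are known to have formulations of size $O(nm)$; see Nguyen et al. [12].

**Proposition 2.1.** *For $j=0,1,2$, every graph has a relaxation of size $O(S_j)$ whose points satisfy the cycle inequalities and all of $\mathscr C_j$.*

**Proof.** Impose $0\leqslant z\leqslant1$. Form a digraph on $V\times\mathbb Z_2$ as follows. For every ordered pair $u,v$ of adjacent vertices, it has arcs $(u,i)\to(v,i)$ of length $z_{uv}$ and $(u,i)\to(v,i+1)$ of length $1-z_{uv}$. A *potential* on a digraph is a function that increases along each arc by at most the length of the arc. For each $a\in V$, require a potential $y^a$ with $y^a(a,0)=0$ and $y^a(a,1)\geqslant1$. This gives $y^a(v,1)\leqslant\alpha(a,v)$, and hence the cycle inequalities.

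Let $\Theta\subseteq V^3$. For each $(a,b,v)\in\Theta$, take two copies of the digraph, indexed by $k\in\mathbb Z_2$. Add the *crossing arcs* $(u,1,k)\to(u,0,k+1)$ of length $y^a(u,1)+y^b(u,1)-1$. Require a potential that increases by at least $1-y^a(b,1)$ from $(v,0,0)$ to $(v,0,1)$. The whole system is linear and has size $O((n+|\Theta|)m)$.

Consider an inequality (1) in which the images of $a,b,v_1$ form a triple $(a,b,v)\in\Theta$. Follow its rim walks, taking a crossing arc after each one. This leads from $(v,0,0)$ to $(v,0,1)$, and the length is at most the total cost of the rim and spokes minus $p$. So the system implies (1).

Conversely, let $z\in[0,1]^E$ satisfy the cycle inequalities and $\mathscr C_0$, as every point of $P_G^C$ does. Let $y^a$ be the distance from $(a,0)$. Take a directed walk that is closed or leads from $(v,0,0)$ to $(v,0,1)$, and suppose its crossing arcs are at $u_1,\dots,u_s$. With indices modulo $s$, its length is at least

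$$\sum_{i=1}^s\big(\alpha(u_i,u_{i+1})+\alpha(a,u_i)+\alpha(b,u_i)-1\big). \tag{2}$$

As in [3], this equals half the sum of the numbers $\alpha(c,u_i)+\alpha(u_i,u_{i+1})+\alpha(u_{i+1},c)-1\geqslant 0$ over all $i$ and $c=a,b$. So there is no negative cycle. For a walk from $(v,0,0)$ to $(v,0,1)$, the number $s$ is odd and (2) is at least $1-\alpha(a,b)$. This follows from (1) if $s\geqslant3$, and from two cycle inequalities if $s=1$. The distance from $(v,0,0)$ is therefore a potential of the required kind.

Finally, let $\Theta$ consist of all triples, of the triples with $ab\in E$, or of the triples forming a triangle. Their numbers are $n^3$, $2nm$ and at most $(2m)^{3/2}$. ∎

Suppose next that $z\in[0,1]^E$ satisfies only the cycle inequalities. In (1), let $X_0$, $X$ and $Y$ be the total costs of the hub edge, the spokes and the rim. The triangles of $W_p$ give $pX_0+X\geqslant p$ and $X+Y\geqslant p$, and the rim gives $Y\geqslant1$. With multipliers $1/p$, $1-1/p$ and $1/p$, these add up to $X_0+X+Y\geqslant p+1/p$. So the violation is at most $1-1/p$.

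From now on, fix an odd $p\geqslant3$ and a number $0<\varepsilon\leqslant1-1/p$. A relaxation is *$(p,\varepsilon)$-effective for $\mathscr C_j$* if none of its points violates an inequality of order $p$ in $\mathscr C_j$ by more than $1-1/p-\varepsilon$. A relaxation that implies $\mathscr C_j$ is effective for every such $p$ and $\varepsilon$.

For a signed measure $\sigma$ on colourings, $\sigma(f)$ denotes the integral of $f$, and $\sigma_T$ denotes the marginal on the vertex set $T$. Let $\operatorname{mono}(w)$ be the number of monochromatic edges under the colouring $w$. The next result says that conditions on four vertices at a time do not reduce the violation below $1-1/p$.

**Proposition 2.2.** *There is a signed measure $\sigma$ on the colourings of $W_p$ such that $\sigma(1)=1$, $\sigma(\operatorname{mono})=p+1/p$, and $\sigma_T\geqslant0$ whenever $|T|\leqslant4$.*

**Proof.** Choose uniformly a stable set of $(p-1)/2$ rim vertices. Give this set and both hub vertices one uniformly random colour, and give the other vertices the opposite colour. Call the resulting distribution $\sigma^0$. There are always exactly $p$ monochromatic edges other than $ab$, and each spoke is cut with probability $(p+1)/(2p)$.

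For distinct rim vertices $u,v$, take the probabilities with which the six pairs in $\{a,b,u,v\}$ are cut, and change the value on $ab$ to $1-1/p$. On each triangle containing $ab$, the three values lie in $[0,1]$ and sum to $2$. Hence all triangle inequalities still hold, and these describe the cut polytope of $K_4$ [1]. So the six values come from a distribution $\sigma^{uv}$ on the colourings of $\{a,b,u,v\}$. We may take it to be invariant under exchanging the colours.

Define $\sigma$ by prescribing its moments $\sigma(\prod_{i\in S}w_i)$. For $S=\{a,b\}$, use $2/p-1$. For $S=\{a,b,u,v\}$, use the moment of $\sigma^{uv}$. For all other $S$, use the moment of $\sigma^0$. All odd moments vanish, so the marginal on $\{a,b,u,v\}$ is $\sigma^{uv}$. On a set that misses a hub vertex, the marginal is that of $\sigma^0$. The edge $ab$ is monochromatic with mass $1/p$, which gives the stated value of $\sigma(\operatorname{mono})$. ∎

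Fix such a $\sigma$, with positive and negative parts $\sigma^+$ and $\sigma^-$. Put

$$q=|E(W_p)|=3p+1,\qquad \|\sigma\|=\sigma^+(1)+\sigma^-(1),\qquad A=q\|\sigma\|.$$

## 3. A bound on nonnegative factorizations

Let $H$ be obtained from $W_p$ by replacing edges with paths of odd length. On the colourings of $H$, define

$$f=\operatorname{mono}-(p+1/p+\varepsilon). \tag{3}$$

By (1), $f\geqslant0$. Every embedding $\phi$ of $H$ as a subgraph of $G$ gives an inequality (1) with all $P_e^-$ empty.

Suppose that a relaxation $K$ of size $r$ violates none of these inequalities by more than $1-1/p-\varepsilon$. Then the affine function $\sum_{e\in E(H)}(1-z_{\phi(e)})-(p+1/p+\varepsilon)$ is nonnegative on $K$. By Farkas' lemma, on the polyhedron defining $K$ it is a nonnegative combination of the $r$ slacks and the constant $1$. Following Yannakakis [15], we evaluate at a fixed preimage of each $z^x$ and obtain

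$$f(x\circ\phi)=\sum_{i=0}^{r}g_i(\phi)h_i(x),\qquad g_i,h_i\geqslant0. \tag{4}$$

If an embedding exists, then $r\geqslant1$. Indeed, $P_G^C$ has full dimension, so the only relaxation of size $0$ is $\mathbb R^E$.

We use the hypercontractive inequality [13, Theorem 9.21]. It states that a polynomial $\psi$ of degree $k$ in independent uniform signs satisfies $\|\psi\|_s\leqslant(s-1)^{k/2}\|\psi\|_2$ for real $s\geqslant2$.

**Proposition 3.1.** *Let $N\geqslant(64A/\varepsilon)^2$, let $|U|\leqslant N$, and let $f:\{\pm1\}^U\to[0,N]$. Let $\mu$ be a distribution on injections $\phi:U\to V$. Let some subsets of $U$, including $\emptyset$, be called good. Suppose that $\theta>0$ and nonnegative measures $\tau^+,\tau^-$ on $\{\pm1\}^U$ satisfy:*

*(i) $\tau^-_T\leqslant\tau^+_T$ for every good $T$;*

*(ii) $\tau^+(1)\leqslant A$ and $\tau^+(f)+\varepsilon/2\leqslant\tau^-(f)\leqslant A$;*

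*(iii) $\mu(\phi|_T=y)\leqslant\theta N^{-5|T|}$ for every $T$ that is not good and every $y:T\to V$.*

*If (4) holds for all $x$ and all $\phi$ in the support of $\mu$, then $r+1\geqslant\varepsilon/(4AN\theta)$.*

**Proof.** Put $\delta=4/\sqrt N\leqslant\varepsilon/(16A)$, and define the linear functional

$$\Lambda=(1-\delta)\tau^--(1+\delta)\tau^+.$$

By (ii), $\Lambda(f)\geqslant\varepsilon/2-2\delta A$. We bound the contribution of each term of (4) to $\Lambda(f)$. Below, $x$ is uniform on $\{\pm1\}^V$.

Consider one nonzero term $g(\phi)h(x)$. Scale it so that $\max h=1$; then $g\leqslant N$. Define $s$ by $\mathbb Eh=N2^{-s}$, so that $s\geqslant2$. Put $\kappa=N^3s$ and $\lambda(\phi)=\mu(\phi)g(\phi)$. For a set $\Omega$ of injections, let

$$F_\Omega(w)=\sum_{\phi\in\Omega}\lambda(\phi)\,\mathbb E[h(x)\mid x\circ\phi=w].$$

When $\Omega$ is the support of $\lambda$, these functions add up to $f$ over the terms of (4).

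Start with $\Omega$ equal to this support, and repeat the following step while $\Omega\neq\emptyset$. Choose an inclusion-maximal $T$ for which some $y$ satisfies

$$\lambda\{\phi\in\Omega:\phi|_T=y\}\geqslant\kappa^{-|T|}\lambda(\Omega). \tag{5}$$

The empty set qualifies, so $T$ exists. If $T$ is good, remove the set on the left from $\Omega$ and call it a *piece*. Otherwise stop, and call $\Omega$ the *remainder*.

*The pieces.* Let $\Pi$ be a piece, with its $T$ and $y$. Let $\Pr'$ and $\mathbb E'$ refer to $\lambda$ normalized on $\Pi$. By the maximality of $T$, we have $\Pr'(\phi|_S=y')\leqslant\kappa^{-|S|}$ for all $S\subseteq U\setminus T$ and all $y'$.

For such an $S$ with $|S|=k$, put $\psi_S(x)=\mathbb E'\prod_{u\in S}x_{\phi(u)}$. Its coefficients are nonnegative, sum to $1$, and are at most $k!\,\kappa^{-k}$. Hence $\|\psi_S\|_2^2\leqslant k!\,\kappa^{-k}$. There are at most $N^k/k!$ such sets. So for every $w$, the function

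$$\Psi_w(x)=\mathbb E'\prod_{u\notin T}(1+w_ux_{\phi(u)})$$

satisfies, by hypercontractivity,

$$\|\Psi_w-1\|_s\leqslant\sum_{k\geqslant1}(N^2s/\kappa)^{k/2}=\sum_{k\geqslant1}N^{-k/2}\leqslant\delta/2 .$$

Since each $\phi$ is injective, $\Psi_w$ does not depend on the coordinates in $y(T)$, and

$$F_\Pi(w)/\lambda(\Pi)=\mathbb E[h\Psi_w\mid x\circ y=w|_T].$$

Put $\beta(w)=\mathbb E[h\mid x\circ y=w|_T]$. Hölder's inequality and $0\leqslant h\leqslant1$ give

$$\big|F_\Pi(w)/\lambda(\Pi)-\beta(w)\big|\leqslant\tfrac\delta2\,\beta(w)^{1-1/s}\leqslant\delta\big(\beta(w)+2^{-s}\big).$$

For the last step, distinguish whether $\beta(w)\geqslant2^{-s}$.

The function $\beta$ is nonnegative and depends only on $w|_T$. So (i) gives $\tau^-(\beta)\leqslant\tau^+(\beta)$. It also gives $\tau^-(1)\leqslant\tau^+(1)\leqslant A$. Therefore

$$\Lambda(F_\Pi)/\lambda(\Pi)\leqslant(1-\delta^2)\big(\tau^-(\beta)-\tau^+(\beta)\big)+2\delta A2^{-s}\leqslant2\delta A2^{-s}.$$

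The pieces of one term thus contribute at most $2\delta A\,(\mathbb E_\mu g)(\mathbb Eh)/N$. Over all terms, the products $(\mathbb E_\mu g)(\mathbb Eh)$ add up to the mean of $f$, which is at most $N$. So all pieces together contribute at most $2\delta A$.

*The remainder.* By (5) and (iii), the remainder has $\lambda(\Omega)\leqslant N\theta\,(s/N^2)^{|T|}$. Also,

$$\mathbb E[h\mid x\circ\phi=w]\leqslant\min\{1,\,N2^{N-s}\}.$$

If $s\leqslant N^2$, it follows that $F_\Omega\leqslant N\theta$. If $s=\zeta N^2$ with $\zeta>1$, the same bound follows from

$$\zeta^N N2^{N-\zeta N^2}\leqslant2^{3\zeta N-\zeta N^2}\leqslant1.$$

Hence $\Lambda(F_\Omega)\leqslant AN\theta$.

Adding all contributions gives $\varepsilon/2-2\delta A\leqslant2\delta A+(r+1)AN\theta$. Since $4\delta A\leqslant\varepsilon/4$, the result follows. ∎

## 4. Bicycle wheels with long subdivisions

Let $d=2m/n$. Let $M$ be the transition matrix of the simple random walk on $G$, and let $\pi(v)=\deg(v)/(2m)$. For an integer $R\geqslant1$, call $G$ *$R$-mixing* if all degrees lie in $[d/2,2d]$ and

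$$\tfrac12\pi(v)\leqslant M^R(u,v)\leqslant\tfrac32\pi(v)\qquad\text{for all }u,v. \tag{6}$$

Then (6) also holds for every higher power of $M$. Consequently,

$$M^k(u,v)\leqslant\frac2d\quad(k\geqslant1),\qquad \frac1{4n}\leqslant M^k(u,v)\leqslant\frac3n\quad(k\geqslant R). \tag{7}$$

Counting the walks of length $R$ from one vertex also gives $(2d)^R\geqslant n$.

Fix $j\in\{0,1\}$. Put $t=6qR$ and $\ell=2Rt$. Let $L$ be the least odd integer with

$$L\geqslant A(2\ell)^{2q+5}/\varepsilon, \tag{8}$$

and put $N=L^2$. Then $N$ is bounded by a polynomial in $R$ that depends only on $p$ and $\varepsilon$. Moreover, $N$ is at least each of $qL$, $(64A/\varepsilon)^2$ and $4^{q+6}$.

Let $H$ be obtained from $W_p$ by replacing every edge with a path of length $L$, except that $ab$ is kept as an edge when $j=1$. The vertices of $W_p$ are the *branch vertices* of $H$. The graph $H$ has at most $qL$ vertices and at most $qL$ edges, and each of its embeddings in $G$ gives an inequality in $\mathscr C_j$. Let $U=V(H)$, and let $f$ be as in (3).

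Given $T\subseteq U$, link two of its vertices if their distance in $H$ is less than $2R$. The resulting components are the *clusters* of $T$, and $c(T)$ is their number. Call $T$ *good* if

$$|T|\leqslant4,\qquad\text{or}\qquad |T|\leqslant t\ \text{ and }\ c(T)\leqslant3-j.$$

Good sets of the second kind are needed because $G$ may be sparse: a small program can afford to examine many vertices that lie close together. A direct extension of $\sigma$ to $H$ can have negative marginals on these sets. We show that the negative values are of order $L^{-2}$ for fixed $R$. They can then be cancelled by adding a distribution with weight of order $L^{-2}$ or somewhat more, which has little effect on $f$ because $H$ has only $O(L)$ edges.

**Proposition 4.1.** *There are measures $\tau^+,\tau^-$ on the colourings of $H$ that satisfy (i) and (ii) of Proposition 3.1.*

**Proof.** On each path of length $L$, choose one edge uniformly and independently, and call it a *break*. If $j=1$, the edge $ab$ is a break as well. Deleting the breaks leaves $p+2$ trees, each with one branch vertex. A colouring of $W_p$ extends uniquely to a colouring of $H$ that is proper on each tree. All paths have odd length, so a break is monochromatic exactly when the corresponding edge of $W_p$ is. The extension therefore preserves $\operatorname{mono}$. Let $\tilde\sigma^\pm$ be the image of $\sigma^\pm$ under this extension, averaged over the breaks.

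Next fix a rooted spanning tree of $H$, and put $\rho=1/(2\ell)$. Colour the root uniformly. Proceeding away from the root, give each vertex its parent's colour with probability $\rho$ and the opposite colour otherwise. Call this distribution $\nu$. Define

$$\tau^-=\tilde\sigma^-,\qquad \tau^+=\tilde\sigma^++\eta\nu,\qquad \eta=\frac{\varepsilon}{2qL}.$$

Then $\tau^+(1)\leqslant\|\sigma\|+1\leqslant A$ and $\tau^-(f)\leqslant q\|\sigma\|=A$. By Proposition 2.2 and the bound $f\leqslant qL$,

$$\tau^-(f)-\tau^+(f)=\varepsilon-\eta\,\nu(f)\geqslant\varepsilon/2.$$

This proves (ii).

Now let $T$ be good. Consider a choice of breaks for which $T$ meets at most four of the trees. The colours on $T$ are then determined by those of four branch vertices. By Proposition 2.2, this choice contributes a nonnegative measure to $\tilde\sigma^+_T-\tilde\sigma^-_T$. This proves (i) when $|T|\leqslant4$.

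Otherwise, join up each cluster by paths of length less than $2R$. This gives a subgraph $J$ of $H$ that contains $T$ and has at most $\ell$ edges and at most $3-j$ components. If $J$ contains $k$ breaks, it meets at most $3-j+k$ trees. So $T$ can meet five trees only if $J$ contains at least $2+j$ breaks, at least two of which were chosen at random. This has probability at most $(\ell/L)^2$. Hence, for every colouring $w'$ of $T$,

$$\tilde\sigma^-_T(w')-\tilde\sigma^+_T(w')\leqslant\|\sigma\|(\ell/L)^2. \tag{9}$$

We may assume that $\tilde\sigma^-_T(w')>0$. Then $w'$ extends to a colouring $w$ of $H$ with at most $q$ monochromatic edges. At most $q$ edges of $H$ lie outside the spanning tree, and $|E(J)|\geqslant|V(J)|-3$. So all but at most $2q+3$ vertices of $J$ are joined to their parent by an edge of $J$ that is cut by $w$.

Generate a colouring from $\nu$, parents first, and suppose it has agreed with $w$ on the vertices of $J$ coloured so far. A vertex of the kind just described agrees with probability $1-\rho$, and there are at most $\ell$ of them. Any other vertex of $J$ agrees with probability at least $\rho$. Therefore

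$$\eta\,\nu_T(w')\geqslant\eta\,\rho^{2q+3}(1-\rho)^\ell\geqslant\frac{\varepsilon}{4qL(2\ell)^{2q+3}}\geqslant\|\sigma\|(\ell/L)^2,$$

where the last step is (8). Together with (9), this proves (i). ∎

It remains to embed $H$ at random so that any prescribed position of a set that is not good is unlikely.

**Proposition 4.2.** *If $G$ is $R$-mixing and $d\geqslant8N^{10}$, then some distribution on the embeddings of $H$ in $G$ satisfies (iii) of Proposition 3.1 with $\theta=N^{26}/S_j$.*

**Proof.** We first construct a random homomorphism $\phi$ from $H$ to $G$. Choose the images of the branch vertices independently from $\pi$, except that when $j=1$ we let $\phi(b)$ be a uniform neighbour of $\phi(a)$. Then map the paths of length $L$ to independent random walks conditioned on their ends. We claim that

$$\Pr(\phi|_T=y)\leqslant3^q(3/n)^k(2/d)^{|T|-k}\qquad\text{if }|T|\leqslant t\text{ and }0\leqslant k\leqslant c(T). \tag{10}$$

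Since $L\geqslant(t+1)R$, each path of length $L$ has a subpath with $R$ edges whose interior misses $T$. Delete the edges and interior vertices of one such subpath from each path. The remaining forest contains $T$. Each of its trees consists of a *centre* with paths, called *legs*, attached to it. The centre is a branch vertex or, when $j=1$, possibly the edge $ab$.

Consider a path with images $u_0,\dots,u_L$, whose deleted part lies between positions $i$ and $i+R$. Given the ends, the images of its surviving vertices have probability

$$\frac{M^R(u_i,u_{i+R})}{M^L(u_0,u_L)}\prod_{k<i}M(u_k,u_{k+1})\prod_{k\geqslant i+R}M(u_k,u_{k+1}).$$

By (6), the fraction is at most $3\pi(u_{i+R})/\pi(u_L)$. By reversibility, the whole expression is therefore at most

$$3\prod_{k<i}M(u_k,u_{k+1})\prod_{k\geqslant i+R}M(u_{k+1},u_k).$$

So, at the cost of a factor $3^q$, we may assume that the trees are mapped by independent stationary random walks indexed by those trees. For such a walk, given the images of a subtree, the image of a vertex at distance $k$ from that subtree is distributed as a row of $M^k$.

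Reveal the images of $T$ one tree at a time, in order of *depth*, that is, of distance from the centre. The first vertex in a tree takes a prescribed value with probability at most $2/n$. A later vertex $v$ has some distance $k\geqslant1$ from the subtree spanned by the earlier vertices of its tree. By (7), it takes a prescribed value with conditional probability at most $2/d$, and at most $3/n$ if $k\geqslant R$.

Suppose that $k<R$. If an earlier vertex of positive depth lies on the leg of $v$, the deepest such vertex is at distance $k$ from $v$. Otherwise $v$ has depth at most $k$, and the first vertex of its tree is at distance at most $2k+1<2R$ from $v$. In both cases $v$ is not the first vertex of its cluster. So the first vertex of every cluster contributes a factor at most $3/n$, and every vertex contributes a factor at most $2/d$. This proves (10).

Now let $T$ be a set that is not good. If $|T|\leqslant t$, then $|T|\geqslant5$ and $c(T)\geqslant4-j$. Using (10) with $k=4-j$, and $2N^5\leqslant d$, we get

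$$N^{5|T|}\Pr(\phi|_T=y)\leqslant\frac{3^{q+5}N^{25}}{n^{4-j}d^{1+j}}\leqslant\frac{N^{26}}{2S_j}.$$

If $|T|>t$, condition on the branch vertices and replace each conditioned walk by an unconditioned walk from one of its ends. By (7), this costs a factor at most $4n$ per path. Each non-branch vertex of $T$ then contributes a factor at most $2/d$, and there are at least $|T|-q$ of them. Since $2N^5/d\leqslant(2d)^{-1/2}$ and $(2d)^R\geqslant n$,

$$N^{5|T|}\Pr(\phi|_T=y)\leqslant(4n^2)^q(2N^5/d)^{|T|}\leqslant(4n^2)^q(2d)^{-3qR}\leqslant4^qn^{-q}\leqslant\frac{N^{26}}{2S_j}.$$

The last step uses $q\geqslant10$ and $S_j\leqslant n^5$.

Finally, (10) with $|T|=2$ and $k=1$ shows that two given vertices have the same image with probability at most $6\cdot3^q/d$. So $\phi$ fails to be injective with probability at most $3^{q+1}N^2/d\leqslant1/2$. Conditioning on injectivity at most doubles the probabilities above. ∎

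Now take a relaxation of size $r$ that is $(p,\varepsilon)$-effective for $\mathscr C_j$, on a graph as in Proposition 4.2. It gives a factorization (4). Propositions 3.1, 4.1 and 4.2 then yield

$$2r\geqslant r+1\geqslant\frac{\varepsilon S_j}{4AN^{27}},$$

and so $r\geqslant S_j/N^{28}$. As $N$ is polynomially bounded in $R$, we have proved the main theorem.

**Theorem 4.3.** *For every odd $p\geqslant3$ and $0<\varepsilon\leqslant1-1/p$, there is a constant $C>0$ with the following property. Let $G$ be $R$-mixing, with average degree at least $(2R)^C$. Then every relaxation that is $(p,\varepsilon)$-effective for $\mathscr C_0$ has size at least $n^3m/(2R)^C$. Every relaxation that is $(p,\varepsilon)$-effective for $\mathscr C_1$ has size at least $nm^2/(2R)^C$.*

## 5. Random graphs, expanders and cliques

The experiments in [3] use random graphs, so we begin with those. Let each edge be present independently with probability $D/(n-1)$, where $(\log n)^3\leqslant D\leqslant n-1$. By Chernoff's bound, all degrees are $(1+o(1))D$ with probability tending to $1$.

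By Chung and Radcliffe [4], for any fixed failure probability, all eigenvalues of $M$ but the largest are $O(\sqrt{\log n/D})$ in absolute value. So, with probability tending to $1$, they are at most $D^{-1/4}$ in absolute value. In that case $G$ is connected, and the spectral decomposition of $M$ gives

$$\left|\frac{M^R(u,v)}{\pi(v)}-1\right|\leqslant\frac{D^{-R/4}}{\sqrt{\pi(u)\pi(v)}}\leqslant2nD^{-R/4}.$$

Thus $G$ is $R$-mixing with $R=\lceil4\log(4n)/\log D\rceil$. We have $2R\leqslant\log n$ for large $n$, and $R$ is bounded if $D\geqslant n^\gamma$. Combining this with Proposition 2.1 and Theorem 4.3 gives the next statement, in which $C$ is the constant of Theorem 4.3.

**Theorem 5.1.** *Fix $p$, $\varepsilon$, $\gamma>0$ and $j\in\{0,1\}$, and let $G$ be the random graph of expected degree $D$. With probability tending to $1$, the least size of a relaxation that is $(p,\varepsilon)$-effective for $\mathscr C_j$ is*

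*(a) $\Theta(S_j)$, if $D\geqslant n^\gamma$;*

*(b) at least $S_j/(\log n)^C$, if $D\geqslant(\log n)^{C+3}$.*

*Both statements also hold for the least size of a relaxation that implies all of $\mathscr C_j$.*

To reach bounded degree, we use the fact that the walks in (1) may overlap. Let a connected graph $G_0$ be a minor of $G$. Its vertices are represented by disjoint connected sets in $G$, and each of its edges $e$ by an edge $e'$ between the corresponding sets. Given a relaxation $K$ for $G$, add the equation $z_{uv}=0$ for every edge $uv$ inside one of the sets, and project onto the coordinates $e'$. The result $K_0$ is a relaxation for $G_0$ of the same size.

An inequality (1) for $G_0$ lifts to one for $G$ as follows. Place each vertex of the wheel in the corresponding connected set. If the hub vertices are joined by an edge $e$ of $G_0$, place them at the ends of $e'$. Replace each step of each walk by the edge representing it, and fill the gaps with steps inside the connected sets, assigned to the negative part of the walk. The added steps have cost $0$ under the added equations. So, for $j=0,1$, if $K$ is $(p,\varepsilon)$-effective for $\mathscr C_j$, then so is $K_0$.

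Call $G$ a *$\xi$-expander* if every set $S$ of at most $n/2$ vertices is left by at least $\xi|S|$ edges. Chuzhoy and Nimavat [5, Theorem 1.1] proved that a $\xi$-expander of maximum degree at most $\Delta$ contains as a minor every graph whose numbers of vertices and edges sum to at most $cn/\log n$. Here $c=c(\xi,\Delta)>0$.

Let $G_0$ be a graph given by Theorem 5.1(b), with $n_0=\lfloor n/(\log n)^{C+5}\rfloor$ vertices and degrees $(1+o(1))(\log n_0)^{C+3}$. It has $O(n/\log^2n)$ vertices and edges, so it is such a minor for large $n$. Its effective relaxations have size at least $n_0^{4-j}/(\log n)^C$. This proves the following.

**Theorem 5.2.** *Fix $p$, $\varepsilon$, $0<\xi<1$ and $\Delta\geqslant3$. There is a constant $C'$ such that the following holds for every $\xi$-expander of maximum degree at most $\Delta$ with sufficiently many vertices. A relaxation that is $(p,\varepsilon)$-effective for $\mathscr C_0$ has size at least $n^4/(\log n)^{C'}$, and one that is $(p,\varepsilon)$-effective for $\mathscr C_1$ has size at least $n^3/(\log n)^{C'}$.*

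The corresponding upper bounds are $O(n^4)$ and $O(n^3)$. The theorem covers cubic expanders, although a cubic graph contains no subdivision of a bicycle wheel.

Lastly, consider $\mathscr C_2$. In Proposition 3.1, take $H=W_p$, $\tau^\pm=\sigma^\pm$ and $N=\lceil(64A/\varepsilon)^2\rceil$, and call $T$ good if $|T|\leqslant4$. Conditions (i) and (ii) follow from Proposition 2.2. Let $\phi$ be a uniform injection into a clique of $G$ with $k\geqslant2N^5$ vertices. Then $\Pr(\phi|_T=y)\leqslant(2/k)^{|T|}$, so (iii) holds with $\theta=(2N^5/k)^5$. This gives the last row of the table.

**Theorem 5.3.** *Fix $p$ and $\varepsilon$. If $G$ has a clique on $k\geqslant p+2$ vertices, then every relaxation that is $(p,\varepsilon)$-effective for $\mathscr C_2$ has size $\Omega(k^5)$.*

Whenever $2n\leqslant m\leqslant\binom n2$, some connected graph with $n$ vertices and $m$ edges has a clique on $\lfloor\sqrt m\rfloor$ vertices. So the worst-case size for $\mathscr C_2$ is $\Theta(m^{5/2})$ throughout this range.

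## 6. Remarks

Our lower bounds allow the relaxation to be stronger than required, so they also apply to every class of valid inequalities containing $\mathscr C_j$. By taking $p$ large, one sees that on the graphs of Theorem 5.1(a), keeping all violations in $\mathscr C_0$ below any fixed number less than $1$ takes size $\Omega(n^3m)$. In contrast, size $O(nm)$ keeps them below $1$.

Several ingredients have earlier sources. The formulation in Proposition 2.1 combines Cheng's decomposition of a wheel into triangles [3] with a product digraph of the kind de Vries [6] used for wheel inequalities of stable set polytopes. Testing a factorization against a randomly placed, locally nonnegative measure is the method of [2] and [11]. The partition in Proposition 3.1 and its Fourier analysis follow ideas of Göös et al. [8] and Kothari et al. [10]. Pelleriti and Pokutta [14] recently used hypercontractivity to obtain a polynomial lower bound for the spanning tree polytope. Comparing assignments that violate few constraints with assignments that violate more also occurs in Göös, Jain and Watson [9]. The contributions here are the measure of Proposition 2.2, its extension to clustered sets in Proposition 4.1, and the embedding of Proposition 4.2, together with a form of the factorization bound that loses only a constant factor for fixed $H$.

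The results concern the size of linear programs and additive violation. They give no lower bound on the running time of a separation algorithm. The constants are large, so they also say nothing about graphs of the orders tested in [3]. We do not know whether the logarithmic factors in Theorem 5.2 can be removed.
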